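# The computational cost of unknown phase in genetic knockoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

*KnockoffZoom* generates knockoffs for $p$ SNPs, under a copying model with $K$ motifs, in time $O(pK)$ from phased haplotypes and $O(pK^2)$ from unphased genotypes. We show that the factor $K^2$ need only be paid per bit of information in the genotype, rather than per SNP. We consider binary motifs, with $p$ and the reciprocals of the model parameters bounded by a polynomial in $K$. For a genotype of probability $2^{-I}$, we generate exact knockoffs in expected time $O(pK^{1.28}+K^{2+\delta}(1+I))$, for any $\delta>0$. The exponent 1.28 becomes 1.69 if the motif frequencies vary along the chromosome. The first term dominates on average if $p\ge K$ and the recombination and mutation probabilities are $O(1/K)$. Conversely, under the strong exponential time hypothesis, the worst-case cost per bit cannot be reduced to $K^{2-\delta}$. This lower bound allows polynomial preprocessing and covers every valid sampler, at sufficiently fine resolution, that alters evident copying errors with non-negligible probability.

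## I. INTRODUCTION

Genotyping arrays count the alleles at each SNP without recording which chromosome carries them. Models of linkage disequilibrium instead describe each chromosome separately, as an imperfect mosaic of $K$ motifs.[1,2] Exact inference from genotypes must therefore consider about $K^2$ pairs of motifs.

Knockoffs[3,4] inherit this cost, because their construction for hidden Markov models (HMMs) begins with a posterior draw of the hidden path.[5] The main algorithmic result behind *KnockoffZoom*[6] is that group-knockoffs can be generated in $O(pK^2)$ operations per unphased genotype, and in $O(pK)$ if the phase is known. Its authors use the faster version on haplotypes reconstructed by separate software. Their justification of this shortcut requires the reconstruction to be a posterior sample, which is the expensive step. We ask how far the bound $O(pK^2)$ can be improved while remaining exact.

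Existing accelerations solve different problems. Eagle2[7] restricts its search to the most plausible phasings. The fastLS algorithm[8] finds a most likely path, rather than a posterior draw, in time empirically independent of the panel size. Rosen and Paten[9] compute exact forward probabilities in empirically sublinear time, but for a single haplotype. Compression can speed up HMM calculations when the same operators recur along the sequence,[10] whereas here they change at every SNP. On the negative side, there are conditional lower bounds for decoding general HMMs,[11] and query lower bounds for knockoff samplers with black-box access to a density.[12] Neither applies to an explicitly given copying model.

We give an exact sampler whose cost is governed by the information content of the genotype, and a conditional lower bound that matches it over a wide range. To our knowledge, no exact diploid sampler was previously proved to be subquadratic in $K$ by a polynomial factor for arbitrary panels, even on average over genotypes.

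Several tools are borrowed. Lemma 1 is a version of the errata trees of Cole, Gottlieb and Lewenstein.[13] We evaluate a recurrence in the divide-and-conquer order of relaxed multiplication.[14] Making a sampler exact by rarely running an expensive correction is a known device.[15] The lower bound starts from the split-and-list reduction of Williams.[16]

## II. RESULTS

### A. The cost of a genotype

Let $I(x)=-\log_2\mathbb P[X=x]$ be the information content of a genotype $x$. We assume throughout that the motifs are binary and that the model is *regular*: $p$ and the reciprocals of all its parameters are polynomially bounded in $K$ (Online Methods A).

If the motif frequencies are constant along the chromosome, we can draw the hidden path from its exact posterior in expected time

$$O\!\left(pK^{1.28}+K^{2+\delta}\,(1+I(x))\right), \tag{1}$$

for every panel, every $x$ and any fixed $\delta>0$ (Proposition 1). The same bound holds for group-knockoffs at any resolution. They have the distribution prescribed in Section S2 B 2 of Ref. 6, so power and false discovery rate control are unchanged. The exponent 1.28 relies on fast matrix multiplication, and schoolbook multiplication gives $3/2+\delta$. With site-specific motif frequencies it becomes 1.69.

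The algorithm forms the $K\times K$ array of forward probabilities only at checkpoints. Between them the genotype is predictable, so paths with many mismatches have little weight, and the other paths can be summed through their row totals. The neglected paths are restored by a correction that is rarely needed.

In the parameterization of Li and Stephens,[1] the recombination and mutation probabilities are of order $1/K$. A typical genotype then carries far fewer than $p$ bits, and the average cost falls from $O(pK^2)$ to $O(pK^{1.28})$ when $p\ge K$ (Proposition 2).

### B. A limit on all active samplers

A faster method might avoid the hidden path altogether, so a lower bound should cover arbitrary knockoff constructions. It must exclude the valid but powerless choice $\tilde X=X$. We ask only that the sampler be *active*: it should have a non-negligible chance of changing an allele that is evidently a copying error (Online Methods C). Both genotype samplers of Ref. 6 are active on the models we use (Lemma 6).

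Fix $\beta\in[0,1]$, and let $b=\lceil K^\beta\rceil$ be polynomially smaller than $p$. Consider a valid, active sampler whose blocks contain at most $b$ SNPs. Under the strong exponential time hypothesis (SETH), it cannot process all genotypes with $I(x)\le 4p/b$ in time $O(K^{2-\delta}p/b)$, even after polynomial preprocessing of the model (Proposition 3).

For $\beta=0$, this shows that the $O(pK^2)$ bound of Ref. 6 is essentially optimal in the worst case. For every $\beta\le0.72$, it matches (1) up to arbitrarily small powers of $K$ (Table I).

| Genotypes | Ref. 6 | Our upper bound | Lower bound under SETH |
|---|---|---|---|
| all | $pK^2$ | no improvement | $pK^{2-\delta}$ |
| all with $I(x)\le 4p/b$, for $\beta\le 0.72$ | $pK^2$ | $pK^{2-\beta+\delta}$ | $pK^{2-\beta-\delta}$ |
| drawn from the model | $pK^2$ | $pK^{1.28}$ | none proved |

TABLE I. Expected cost per genotype for regular models with constant motif frequencies, recombination and mutation probabilities $O(1/K)$, and $p\ge K$. The lower bounds concern active samplers with blocks of at most $b$ SNPs ($b=1$ in the first row).

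## III. DISCUSSION

The quadratic cost of unknown phase is tied to recombinations and mutations rather than to marker density. On a single family of models, typical genotypes take time $O(pK^{1.28})$, while the worst ones require nearly $pK^2$ under SETH.

The improvement is asymptotic. The hidden logarithmic factors are large, we have not studied numerical stability, and we claim no practical gain at the value $K=50$ used in Ref. 6. That paper also allows arbitrary allele frequencies within each motif. Our lower bound applies to this larger class, but our algorithm would need a separate $O(K^2)$ step at each such site. Finally, the first term of (1) becomes $pK^{1+\delta}$ if the exponent of matrix multiplication is 2. We do not know whether this can be achieved otherwise.

## ONLINE METHODS

### A. The copying model

There are $K$ motifs $D_1,\dots,D_K\in\{0,1\}^p$, from which two haplotypes are generated independently. At site $j$, a haplotype *jumps* with probability $r_j$, where $r_1=1$. If it jumps, it selects motif $k$ with probability $\alpha_{j,k}$. Otherwise it keeps its previous motif. It then copies that motif's allele, making an error with probability $\varepsilon_j\le1/2$.

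The genotype $X\in\{0,1,2\}^p$ is the sum of the haplotypes, and $Z_j$ denotes the ordered pair of motifs at site $j$. This is the model in Section S2 B of Ref. 6, with emission parameters in $\{\varepsilon_j,1-\varepsilon_j\}$.

The model is *$c$-regular* if $p\le K^c$ and all $r_j,\varepsilon_j,\alpha_{j,k}$ are at least $K^{-c}$. It has *constant frequencies* if $\alpha_{j,k}$ does not depend on $j$.

### B. Knockoffs and their cost

Partition the sites into contiguous blocks. A *group-knockoff* of $X$ is a vector $\tilde X$ such that exchanging $X_G$ and $\tilde X_G$ preserves the law of $(X,\tilde X)$, for every block $G$.

A *latent sampler* draws the hidden chain given $X$, forms a group-knockoff of that chain, and emits a fresh genotype from the copy. We use two results of Ref. 6.

- A latent sampler produces a group-knockoff of $X$ (Proposition 3 and Section S2 B 2 there).
- Its last two steps cost $O(pK)$ when the two haplotype chains are treated separately (Propositions 4 and 5 there).

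Arithmetic operations, comparisons and uniform random draws have unit cost, as in the usual analysis of HMM algorithms. Let $\omega\in[2,3]$ be any number such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. One may take $\omega=2.372$. Moreover, an $n\times n^{0.32}$ matrix can be multiplied by an $n^{0.32}\times n$ matrix in $O(n^{2+\zeta})$ operations, for any $\zeta>0$.[17]

### C. Assumptions of the lower bound

Fix a bound $b$ on the block size. A site $j$, with $b<j\le p-b$, is an *evident error* in $x$ if the following event has probability at least $3/4$ given $X=x$: the pair $Z_h$ is constant over $|h-j|\le b$, and the alleles of its two motifs at $j$ do not sum to $x_j$.

A sampler is *$\gamma$-active* if $\mathbb P[\tilde X_j\ne x_j\mid X=x]\ge\gamma$ whenever $j$ is an evident error in $x$.

SETH[18] states that for every $\delta>0$ there is a width $w$ such that no randomized algorithm decides satisfiability of $w$-CNF formulas on $n$ variables in time $O(2^{(1-\delta)n})$. It is equivalent to its restriction to formulas with at most one satisfying assignment.[19] We assume it for the machine model in which the sampler runs.

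---

# Supplementary Material

## S1. ALGORITHMS FOR UNPHASED GENOTYPES

### A. Running time

**Proposition 1.** *Fix $c\ge 1$ and $\delta\in(0,1)$. In any $c$-regular model and for any genotype $x$, one can sample exactly from the law of $Z$ given $X=x$ in expected time*

$$O\!\left(K^{\delta}\left[pK^{\rho}+K^2(1+I(x))\right]\right).$$

*Here $\rho=2-1/(\omega-1)$ for constant frequencies, which is below $1.272$ when $\omega=2.372$, and $\rho=1.68$ in general. The same bound holds for generating a group-knockoff of $x$ for any contiguous partition.*

**Proposition 2.** *In a $c$-regular model,*

$$\mathbb E\,I(X)=O\Big(\log K\sum_{j=1}^p(r_j+\varepsilon_j)\Big).$$

*In particular, if $p\ge K$ and $\sum_j(r_j+\varepsilon_j)=O(p/K)$, the cost averaged over $X$ is $O(pK^{1.28})$ for constant frequencies, and $O(pK^{1.69})$ in general.*

We may assume that $K$ exceeds a constant depending on $c$ and $\delta$, since otherwise the $O(pK^2)$ algorithm suffices. Set

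$$\zeta=\delta/3,\qquad t=\lceil(7c+2)/\zeta\rceil,\qquad m=\lfloor K^{2-\rho}\rfloor\le K.$$

The notation $\tilde O$ hides constants and powers of $\log K$ that depend on $t$.

### B. Emissions as mismatches

Write $f_j(k,l)=\mathbb P[X_j=x_j\mid Z_j=(k,l)]$. We build binary strings $u_1,\dots,u_K$ and $v_1,\dots,v_K$ site by site, and give each bit position a *penalty*.

- If $x_j=1$, append $D_{k,j}$ to $u_k$ and $1-D_{l,j}$ to $v_l$. Put $\kappa_j=(1-\varepsilon_j)^2+\varepsilon_j^2$. The penalty is $2\varepsilon_j(1-\varepsilon_j)/\kappa_j$.
- If $x_j=2y$ with $y\in\{0,1\}$, append $(D_{k,j},y)$ to $u_k$ and $(y,D_{l,j})$ to $v_l$. Put $\kappa_j=(1-\varepsilon_j)^2$. Both positions have penalty $\varepsilon_j/(1-\varepsilon_j)$.

A *mismatch* of $(k,l)$ is a position at which $u_k$ and $v_l$ differ. In both cases, $f_j(k,l)$ equals $\kappa_j$ times the product of the penalties of the mismatches at site $j$. Each penalty is at most $\min(1,4\varepsilon_j)$. The number of mismatches at a site is symmetric in $(k,l)$.

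We call a set of pairs of the form $S\times S'$ a *rectangle*.

**Lemma 1.** *Let $(u_k)_{k\in S}$ and $(v_l)_{l\in S'}$ be binary strings of length $n\le2K$, with $|S|,|S'|\le K$. Let $\tau_q(k,l)$ be the position of their $q$-th mismatch, or $\infty$ if there is none. In time $\tilde O((|S|+|S'|)n)$, one can partition $S\times S'$ into rectangles such that:*

1. *each index occurs in $\tilde O(1)$ rectangles;*
2. *on each rectangle, each of $\tau_1,\dots,\tau_{t+1}$ is a tabulated function of $k$ alone or of $l$ alone.*

### C. A restricted forward pass

A *history* specifies the motif pairs and the jump indicators. Its *weight* is its joint probability with the observed genotypes at the same sites.

Suppose the sites are divided into consecutive *windows*. Cut a history before the first site of every window, and before every site at which a haplotype jumps. The history is *admissible* if each resulting piece contains at most $t$ mismatches. Since $t\ge2$, a window with one site imposes no restriction.

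Let $F_j(k,l)$ be the total weight of the admissible histories on sites $1,\dots,j$ that end at $(k,l)$, with $F_0\equiv K^{-2}$. This array is symmetric. Define

$$R_j(k)=\sum_lF_j(k,l),\qquad T_j=\sum_kR_j(k),\qquad Q(s,j)=\prod_{h=s+1}^j(1-r_h)^2,$$

$$U_s(k)=r_s(1-r_s)R_{s-1}(k)+\tfrac12r_s^2\,\alpha_{s,k}T_{s-1}.$$

Let $E_{s,j}(k,l)$ equal $\prod_{h=s}^jf_h(k,l)$ if $(k,l)$ has at most $t$ mismatches on $[s,j]$, and zero otherwise. For $j$ in a window that starts at $i+1$, splitting according to the last jump in the window gives

$$F_j(k,l)=Q(i,j)F_i(k,l)E_{i+1,j}(k,l)+\sum_{s=i+1}^{j}Q(s,j)\big[\alpha_{s,k}U_s(l)+U_s(k)\alpha_{s,l}\big]E_{s,j}(k,l). \tag{S1}$$

Indeed, the bracket is the sum of

$$r_s(1-r_s)\alpha_{s,k}R_{s-1}(l),\qquad r_s(1-r_s)R_{s-1}(k)\alpha_{s,l},\qquad r_s^2\alpha_{s,k}\alpha_{s,l}T_{s-1}, \tag{S2}$$

which correspond to a jump of the first haplotype only, the second only, or both.

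**Lemma 2.** *Given $F_i$ and a window of at most $m$ sites starting at $i+1$, one can compute all its vectors $R_j$, and then $F_e$ at any one of its sites $e$, in time $\tilde O(K^{2+\zeta})$.*

**Lemma 3.** *Given all $R_j$ and the arrays $F_e$ at the ends of the windows, one can draw an admissible history with probability proportional to its weight in time $O(pK)$.*

### D. Exact sampling

Call site $j$ *noisy* if $\varepsilon_j>K^{-\zeta}$.

**Algorithm 1.** Posterior sampling for an unphased genotype

1. Set $i=0$ and repeat the following until $i=p$.
   - If $i+1$ is noisy, make it a window by itself. Otherwise, take as a tentative window the longest run of at most $m$ non-noisy sites starting at $i+1$.
   - Compute $R_j$ throughout. Close the window at the first site $e$ with $T_e<T_i/2$, or at its last site if there is none.
   - Compute $F_e$ and set $i=e$.
2. Draw an admissible history using Lemma 3.
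3. With probability $1-1/K$, return this history.
4. Otherwise, run the ordinary $O(pK^2)$ forward pass and compute $\eta=1-T_p/\mathbb P[X=x]$. With probability $K\eta$, draw from the full posterior until an inadmissible history appears, and return it. With the remaining probability, return the history from step 2.

The windows are determined by $x$ and the model, and closing one at $e$ does not affect $R_j$ for $j\le e$. The next lemma shows that step 4 is well defined.

**Lemma 4.** *The inadmissible histories have posterior probability $\eta\le1/K$. The number of windows is $O(p/m+K^\zeta(1+I(x)))$.*

## S2. LIMITS OF KNOCKOFF GENERATION

Let $\mathcal M_{K,p}$ be the class of models with arbitrary binary motifs, $\alpha_{j,k}=\varepsilon_j=1/K$, and $r_j=K^{-7}$ for $j>1$. Propositions 1 and 2 apply to this class when $p$ is polynomial in $K$.

**Proposition 3.** *Assume SETH. Fix $\delta\in(0,1)$, $\beta\in[0,1]$ and $\lambda>\beta$, and put $b=\lceil K^\beta\rceil$ and $p=\lceil K^\lambda\rceil$. No algorithm can, for all large $K$ and every model in $\mathcal M_{K,p}$, preprocess the model in time polynomial in $K$ and produce a sampler that:*

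1. *generates group-knockoffs for some partition into contiguous blocks of at most $b$ sites;*
2. *is $K^{-\delta/2}$-active;*
3. *runs in expected time $O(K^{2-\delta}p/b)$ on every $x$ with $I(x)\le4p/b$.*

Exchangeability enters the proof only through the following inequality.

**Lemma 5.** *If $\tilde W$ is a group-knockoff of a discrete vector $W$, then for any block $G$ and any $w$ of positive probability,*

$$\mathbb P[\tilde W_G=y\mid W=w]\le\frac{\mathbb P[W_G=y,\ W_{-G}=w_{-G}]}{\mathbb P[W=w]}.$$

The last lemma confirms that the constructions of Ref. 6, and ours, are active.

**Lemma 6.** *For large $K$ and $b\le K$, every latent sampler is $1/2$-active on $\mathcal M_{K,p}$, whether its hidden chain consists of ordered or unordered pairs.*

## S3. MATHEMATICAL PROOFS

*Proof of Lemma 1.* We first treat $\tau_1$. Pool the two lists and build a string $z$ from left to right. At each position, choose the most common bit among the strings that have agreed with $z$ so far. Let $\chi(u)$ be the first position at which $u$ differs from $z$, or $\infty$ if $u=z$. By construction, at most half of the strings share any given finite value of $\chi$.

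If $\chi(u_k)<\chi(v_l)$, then $\tau_1(k,l)=\chi(u_k)$. To partition these pairs, place the distinct values of $\chi$, in order, at the leaves of a balanced binary tree. Each internal node gives one rectangle, formed by the $u_k$ in its left subtree and the $v_l$ in its right subtree.

Pairs with $\chi(u_k)>\chi(v_l)$ are treated symmetrically. Pairs with both values infinite form one rectangle, on which $\tau_1=\infty$. For each finite value of $\chi$, we recurse on the strings having that value. The recursion has depth $O(\log K)$, so each index occurs in $O(\log^2K)$ rectangles. The work is $\tilde O(n)$ per string.

Now take a rectangle on which $\tau_1$ is finite and depends, say, only on $k$. In a private copy of each $u_k$, flip the bit at position $\tau_1(k)$. This removes the first mismatch of every pair in the rectangle and preserves the others. Repeating the construction within the rectangle therefore yields $\tau_2$. After $t+1$ rounds, each index occurs in $O(\log^{2t+2}K)$ rectangles. □

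*Proof of Lemma 2.* We compute the row sums of the two terms of (S1), and then $F_e$.

**The first term.** Lemma 1 lists the first $t+1$ mismatches of all pairs in time $\tilde O(K^2)$. As a function of $j$, the ratio $E_{i+1,j}(k,l)/\prod_{h=i+1}^j\kappa_h$ changes only at these mismatches. For each $k$, accumulate the initial values and the changes, multiplied by $F_i(k,l)$, in one array indexed by $j$. Its prefix sums, multiplied by $Q(i,j)\prod_{h=i+1}^j\kappa_h$, are the required row sums. This takes $O(tK^2+Km)$ operations.

**The second term.** Here $U_s$ depends on $R_{s-1}$, so the order matters. To process an interval, we split it after its middle site $\mu$ and take three steps:

1. process the left half;
2. add to $R_j$ all terms with $s$ in the left half and $j$ in the right half;
3. process the right half.

At a single site $j$ we add the term $s=j$. This costs $O(K)$, because $f_j(k,l)$ depends on $l$ only through $D_{l,j}$. Every term is added once, and $R_{s-1}$ is complete before $U_s$ is used.

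Consider step 2, with halves of length at most $n$. Apply Lemma 1 to the left half, read backwards from $\mu$. Within each resulting rectangle, apply it to the right half. Call the respective mismatch positions $\tau_q$ and $\tau'_q$.

Split $E_{s,j}$ according to the number $q\in\{0,\dots,t\}$ of mismatches on $[s,\mu]$. The $q$-th part is the product of $\prod_{h=s}^{\mu}\kappa_h\prod_{h=\mu+1}^{j}\kappa_h$ and the following factors:

- the indicators that $\tau_1,\dots,\tau_q$ lie in $[s,\mu]$, and their penalties;
- the indicator that $\tau_{q+1}$ does not lie in $[s,\mu]$;
- the penalties of those among $\tau'_1,\dots,\tau'_{t-q}$ that lie in $(\mu,j]$;
- the indicator that $\tau'_{t-q+1}$ does not lie in $(\mu,j]$.

On a rectangle $S\times S'$, each factor involves at most one of $s,j$ and at most one of $k,l$. The $q$-th part therefore has the form $\phi_s(k)\psi_s(l)\phi'_j(k)\psi'_j(l)$. Since $Q(s,j)=Q(s,\mu)Q(\mu,j)$, its contribution to $R_j(k)$ is

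$$Q(\mu,j)\,\phi'_j(k)\,(M_1M_2M_3)_{k,j}.$$

Row $k$ of $M_1$ lists $Q(s,\mu)\phi_s(k)\alpha_{s,k}$ over $s$, followed by $Q(s,\mu)\phi_s(k)U_s(k)$. Column $l$ of $M_2$ lists $\psi_s(l)U_s(l)$, followed by $\psi_s(l)\alpha_{s,l}$. Finally, $(M_3)_{l,j}=\psi'_j(l)$.

With $N=|S|+|S'|$, these matrices have dimensions at most $N\times2n$, $2n\times N$ and $N\times n$.

- If $N\ge n$, form $M_2M_3$ first. Using $n\times n$ blocks, both multiplications cost $O(Nn^{\omega-1})$.
- If $N<n$, form $M_1M_2$ first. Using $N\times N$ blocks, both cost $O(nN^{\omega-1})$, which is again $O(Nn^{\omega-1})$.

The values of $N$ sum to $\tilde O(K)$, so step 2 costs $\tilde O(Kn^{\omega-1})$. Summing over the recursion gives $\tilde O(Km^{\omega-1})$, which is $\tilde O(K^2)$ for either choice of $\rho$.

**The array $F_e$.** Apply Lemma 1 backwards from $e$. This gives $E_{i+1,e}$, and hence the first term of (S1). For each pair, $E_{s,e}(k,l)/\prod_{h=s}^e\kappa_h$ is constant on each of at most $t+2$ known intervals of $s$.

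With constant frequencies, the second term of (S1) is thus a combination of $O(t)$ interval sums of the sequence

$$s\mapsto Q(s,e)\,U_s(k)\prod_{h=s}^e\kappa_h$$

and of its counterpart for $l$. Prefix sums give all entries in $O(tK^2+Km)$ operations.

With varying frequencies, we use instead that $E_{s,e}(k,l)$ factors as $\phi_s(k)\psi_s(l)$ on each rectangle, by the argument given above for the right half. There, the second term is the product of matrices of dimensions at most $N\times2m$ and $2m\times N$, where $m\le K^{0.32}$ and $N\le2K$. Cut the inner dimension into $O((K/N)^{0.32})$ parts of length at most $N^{0.32}$. The product then costs $O(K^{0.32}N^{1.68+\zeta})=O(NK^{1+\zeta})$. Summing over rectangles gives $\tilde O(K^{2+\zeta})$. □

*Proof of Lemma 3.* We work backwards, starting with a motif for the first haplotype at $p$, drawn in proportion to $R_p$.

Suppose that the motif $k$ of one haplotype at site $j$ is prescribed. By symmetry, we may take it to be the first. Summing (S1) over $l$ writes $R_j(k)$ as a sum of nonnegative terms, and we select one in proportion to its value. To do so, scan $s=j,j-1,\dots,i+1$, leave the terms containing $F_i$ for last, and stop when the running total exceeds a uniform fraction of $R_j(k)$. Each value of $s$ costs $O(K)$ if we update the emission products and mismatch counts as we go.

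The selected term determines the pair at all scanned sites. There are two cases.

- If it contains $F_i$, continue from site $i$ with both motifs prescribed. The next scan then keeps $l$ fixed and uses the stored total $F_i(k,l)$.
- Otherwise, choose the jump pattern at $s$ in proportion to (S2). If $s>1$, continue from $s-1$, prescribing the motif of the haplotype that did not jump. If both jumped, prescribe a motif drawn in proportion to $R_{s-1}$.

Each choice follows the conditional law of an admissible history given the earlier choices. Each site is scanned once, so the cost is $O(pK)$. □

*Proof of Lemma 4.* Define

$$B_j(z)=\mathbb P[X_{j+1:p}=x_{j+1:p}\mid Z_j=z],\qquad V_j=\sum_zF_j(z)B_j(z).$$

Then $V_0=\mathbb P[X=x]$ and $V_p=T_p$. Every transition probability of $Z$ lies in $[K^{-4c},1]$, so $\max B_j\le K^{4c}\min B_j$.

Consider a window $(i,e]$. Let $F_j^*$ be obtained from $F_i$ by the forward recursion with no restriction inside this window. Then $F^*_j\ge F_j$ and $\sum_zF_e^*(z)B_e(z)=V_i$.

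A noisy window loses nothing. In any other window, a discarded continuation has more than $t$ mismatches, so its emission probability is at most $\xi=(4K^{-\zeta})^{t+1}$. Hence $\|F_e^*-F_e\|_1\le\xi T_i$. On the other hand, $f_e\ge\varepsilon_e^2\ge K^{-2c}$ and $T_{e-1}\ge T_i/2$, so $\|F_e^*\|_1\ge K^{-2c}T_i/2$. It follows that

$$1-V_e/V_i\le2\xi K^{6c}.$$

There are at most $K^c$ windows. By the choice of $t$, for large $K$,

$$\eta\le2\xi K^{7c}\le2\cdot4^{t+1}K^{-2}\le1/K.$$

We now count the windows. At most $p/m$ have full length. Since $T_j$ is nonincreasing and $T_0=1$, at most $\log_2(1/T_p)\le I(x)+1$ are closed because $T_e<T_i/2$. Every other window is noisy, precedes a noisy site, or is the last.

Finally, $f_j\le1-\varepsilon_j$ for all pairs, so $\mathbb P[X=x]\le\prod_j(1-\varepsilon_j)$ and $\sum_j\varepsilon_j\le I(x)$. There are thus at most $K^\zeta I(x)$ noisy sites. □

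*Proof of Proposition 1.* With probability $\eta$, Algorithm 1 returns a posterior draw conditioned on being inadmissible. Otherwise it returns a posterior draw conditioned on being admissible. Its output therefore follows the posterior exactly.

By Lemmas 2 and 4, step 1 costs

$$\tilde O\big(K^{2+\zeta}\,[\,p/m+K^\zeta(1+I(x))\,]\big),$$

which is within the stated bound. Step 2 costs $O(pK)$.

The ordinary forward pass in step 4 is (S1) with windows of one site. It is run with probability $1/K$, so it adds $O(pK)$ to the expected cost. If $\eta>0$, the rejection loop is entered with probability $\eta$ and makes $1/\eta$ trials on average. Each trial, including the check of admissibility, costs $O(pK)$ by Lemma 3, so the loop also adds $O(pK)$.

The remaining steps of the latent sampler cost $O(pK)$ (Online Methods B). Since $\rho\ge1$, all these terms are absorbed. □

*Proof of Proposition 2.* The expectation $\mathbb E\,I(X)$ is the entropy of $X$. It is at most the joint entropy of the jump indicators, the motifs chosen at jumps, and the error indicators. An indicator with mean $q\ge K^{-c}$ has entropy at most $q\log_2(\mathrm e/q)=O(q\log K)$. Given the jump indicators, the choices of motifs contribute at most $2\sum_jr_j\log_2K$. This proves the first claim. The second follows from Proposition 1 with $\delta$ small. □

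*Proof of Lemma 5.* Exchanging block $G$ gives

$$\mathbb P[W=w,\ \tilde W_G=y]=\mathbb P[W_G=y,\ W_{-G}=w_{-G},\ \tilde W_G=w_G].$$

Drop the last condition on the right and divide by $\mathbb P[W=w]$. □

*Proof of Lemma 6.* Let $j$ be an evident error, and let $G$ be its block. With probability at least $3/4$, the sampled path $z$ is constant on $G$ and its two neighboring sites, and its alleles at $j$ do not sum to $x_j$.

Any different path that agrees with $z$ outside $G$ needs a jump in one of at most $b+1$ transitions. Such a jump has prior probability at most $2(b+1)K^{-7}$. By Lemma 5 and the Markov property,

$$\mathbb P[\tilde Z_G\ne z_G\mid Z=z]\le\frac{2(b+1)K^{-7}}{1-2(b+1)K^{-7}}=o(1).$$

The fresh emission at $j$ copies both alleles correctly with probability at least $1-2/K$. Thus $\tilde X_j\neq x_j$ with probability at least $3/4-o(1)$. □

*Proof of Proposition 3.* Suppose such an algorithm exists. Choose an integer $a\ge\lambda+1$ such that its preprocessing takes time $O(K^a)$.

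Take a $w$-CNF formula with $n$ variables, $d=O(n^w)$ distinct clauses and at most one satisfying assignment. Put $\nu=\lfloor n/(a+2)\rfloor$, and split the variables into sets of sizes $\nu$, $\nu$ and $n-2\nu$. Denote assignments to these sets by $y_1,y_2,y_3$.

We use one motif $A_{y_1}$ for each $y_1$, one motif $A'_{y_2}$ for each $y_2$, and two decoys $C,C'$. Hence $K=2^{\nu+1}+2$, the number of assignments $y_3$ is $\Theta(K^a)$, and $2^n=\Theta(K^{a+2})$. Write $\varepsilon=1/K$ and $r=K^{-7}$. All estimates are for fixed $w$ and large $n$.

**Encoding an assignment $y_3$.** A *slot* consists of three sites. On it, each motif carries one of the patterns 100, 010, 001, which we call the letters 1, 2, 3. The genotype on the slot is either 111 (*open*) or 000 (*closed*). We use the following slots.

| Slot | $A_{y_1}$ | $A'_{y_2}$ | $C$ | $C'$ | Genotype |
|---|---|---|---|---|---|
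| one per clause | 1 if $y_1$ satisfies it, else 3 | 2 if $y_2$ satisfies it, else 3 | 1 | 2 | closed if $y_3$ satisfies it, else open |
| first check | 1 | 2 | 1 | 2 | open |
| second check | 1 | 2 | 2 | 1 | open |
| handicap | 1 | 2 | 3 | 3 | open |

A *period* contains each clause slot and each check twice, and the handicap once. It has $\ell=3(2d+5)$ sites, which is polylogarithmic in $K$.

A pair of motifs *clashes* at an open slot if its two letters agree there. In each period:

- $\{A_{y_1},A'_{y_2}\}$ has no clash if $(y_1,y_2,y_3)$ satisfies the formula, and at least two otherwise;
- $\{C,C'\}$ has exactly one clash;
- every other pair has at least two, because of the checks.

Call $y_3$ *good* if it extends to a satisfying assignment. The *favored* pair is the unique clash-free unordered pair if $y_3$ is good, and $\{C,C'\}$ otherwise. Every other pair has at least one more clash per period.

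At a *blank* site, all motifs and the genotype equal 0. At a *test* site, only $C$ carries allele 1, and the genotype is 0. A *locus* encoding $y_3$ consists, in order, of one blank, nine periods, $b$ blanks, a test site, $b$ blanks and nine more periods. We pad it with blanks to length

$$\Lambda=100\,b\,\ell\,\lceil\log_2K\rceil.$$

The chromosome holds $\lfloor p/\Lambda\rfloor$ loci, followed by blanks. The motifs do not depend on which assignments the loci encode. Thus one model and $O(K^a\Lambda/p)$ genotypes suffice to encode every $y_3$.

**Information content.** Let $x$ be one of these genotypes, and consider the history that stays at $(C,C')$. Its prior probability is $K^{-2}(1-r)^{2(p-1)}$. Its emission probability is $(1-\varepsilon)^2$ at a blank and at least $K^{-2}$ elsewhere. Since $b\le K$ and $\lambda>\beta$,

$$I(x)\le2\log_2K+\Big(\frac{2}{\ln2}+o(1)\Big)\frac pK+\frac p\Lambda\,2(18\ell+1)\log_2K\le\frac{4p}b.$$

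The assumed time bound therefore applies to $x$.

**The effect of one period.** Put

$$\kappa=(1-\varepsilon)^2+\varepsilon^2,\qquad \sigma=2\varepsilon(1-\varepsilon)/\kappa\in[1/K,4/K].$$

A pair that is constant across a closed slot has emission probability $\varepsilon^2(1-\varepsilon)^4$. Across an open slot, it has emission probability $\kappa^3\sigma$ without a clash and $\kappa^3\sigma^3$ with one.

Divide the emission on each slot by its clash-free value, which is at least $1/(2K^2)$. A constant pair now contributes 1, or $\sigma^2$ if it clashes. A slot containing a jump contributes at most $2K^2$.

The matrix that advances the forward probabilities through a period is then $\Delta+\Gamma$. The diagonal matrix $\Delta$ accounts for histories without jumps, and its entry for a pair with $q$ clashes is $(1-r)^{2\ell}\sigma^{2q}$. The nonnegative matrix $\Gamma$ accounts for the rest. The probability of exactly $J$ jumps is at most $(2\ell r)^J$, so the row sums of $\Gamma$ are at most

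$$\sum_{J\ge1}(4\ell rK^2)^J=O(\ell K^{-5}).$$

Now divide by the favored entry of $\Delta$, which is at least $1/(2K^2)$. After this, $\Delta$ equals 1 on the two orderings of the favored pair and is at most $\sigma^2$ elsewhere. The row sums of $\Gamma$ are $O(\ell K^{-3})$, hence at most $\sigma^2$.

For a forward vector, let $g$ be its mass on the favored pair and $h$ its mass elsewhere. For a backward function, let $g$ be its common value on the two favored orderings and $h$ its maximum elsewhere. In either case, crossing a period gives $g'\ge g$ and $h'\le\sigma^2h+\sigma^2(g+h)$. Therefore

$$h'/g'\le2\sigma^2\,(h/g)+\sigma^2. \tag{S3}$$

Every transition has probability at least $(r/K)^2=K^{-16}$. Hence $h/g\le K^{16}$ for the forward vector at the first blank of a locus, and for the backward function at any site. After nine periods, (S3) gives

$$h/g\le(2\sigma^2)^9K^{16}+2\sigma^2=O(K^{-2}).$$

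**The test site.** Let $j$ be the test site of the locus. Let $\mathcal E$ be the event that the pair at $j-b-1$ is favored and that no jump occurs on $[j-b,j+b]$.

Write $(g_1,h_1)$ for the forward quantities at $j-b-1$, and $(g_2,h_2)$ for the backward quantities at $j+b$. In particular, $h_2\le g_2$. Condition on $X_{-j}=x_{-j}$ and cancel the blank emissions, which are the same for all pairs. Then $\mathcal E$ has weight $g_1g_2(1-r)^{4b+2}$, while its complement has weight at most $[h_1+(4b+2)rg_1]\,g_2$. Consequently,

$$\mathbb P[\mathcal E^c\mid X_{-j}=x_{-j}]=O(K^{-2}). \tag{S4}$$

Suppose first that $y_3$ is not good. On $\mathcal E$, the copied alleles at $j$ sum to 1, and $X_j=0$ has probability $\varepsilon(1-\varepsilon)$. By (S4), $\mathbb P[\mathcal E^c\mid X=x]=O(1/K)$. Thus $j$ is an evident error, and activity gives

$$\mathbb P[\tilde X_j\ne0\mid X=x]\ge K^{-\delta/2}. \tag{S5}$$

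Suppose instead that $y_3$ is good. On $\mathcal E$, both copied alleles are 0, so $\mathbb P[X_j\ne0\mid X_{-j}=x_{-j}]=O(1/K)$. The block containing $j$ consists of $j$ and at most $b-1<K$ blanks, and the genotype at a blank is independent of all other sites. Summing Lemma 5 over the block values that are nonzero at $j$ gives

$$\mathbb P[\tilde X_j\ne0\mid X=x]\le\frac{\mathbb P[X_j\ne0\mid X_{-j}=x_{-j}]}{\mathbb P[X_j=0\mid X_{-j}=x_{-j}]}\,(1-\varepsilon)^{-2(b-1)}=O(1/K). \tag{S6}$$

**Deciding satisfiability.** Preprocess the model once, and call the sampler independently $\lceil K^{\delta/2}\log^2K\rceil$ times on each genotype. Declare the formula satisfiable if some test site is changed in less than a fraction $K^{-\delta/2}/2$ of its calls.

By (S5), (S6) and Chernoff's inequality, each locus is misclassified with probability $\exp(-\Omega(\log^2K))$. There are polynomially many loci, so the answer is correct with probability $1-o(1)$.

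Building and preprocessing the model takes time $O(K^a)$. Including the cost of writing the genotypes and reading the outputs, the calls take expected time

$$O\!\Big(\frac{K^a\Lambda}{p}\,K^{\delta/2}\log^2K\,\Big[\frac{K^{2-\delta}p}{b}+p\Big]\Big)=K^{a+2-\delta/2+o(1)},$$

where we used $b\le K$ and $\delta<1$. By Markov's inequality, stopping after $K^{a+2-\delta/3}$ steps adds $o(1)$ to the error probability. We have thus decided the formula in time $O(2^{(1-\delta')n})$, with $\delta'=\delta/(3a+6)$. Since $\delta'$ does not depend on $w$, this contradicts SETH. □
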